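# The Cost of Unfolding an Aggregate with Respect to an Interpretation

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper studies the cost of the two unfoldings of aggregates introduced by Son, Pontelli, and Elkabani. We consider aggregates over finite domains that are evaluated through an explicitly given set of states, independently of the order of the atoms. The main example is SUM with integer weights written in unary. For such aggregates, a known method computes the minimal solution set used by the first unfolding in time polynomial in the size of the input and the output.

The second unfolding is taken with respect to an interpretation. Its irredundant form is never larger than that of the first, but we show that it is harder to compute. Let $N$ be the total number of atoms, states, and output rules. Under the Exponential Time Hypothesis, no algorithm computes it in time $N^{o(\log N/\log\log N)}$, even for a single atom SUM $\neq c$ with distinct positive unary weights.

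We also show that quasi-polynomial time, $N^{O(\log^2 N)}$, suffices for all the aggregates considered. The proof rests on a new inequality between the minimal rule bodies of the unfolding and the maximal sets that falsify the aggregate. Finally, for deterministic algorithms that access the aggregate only by testing solutions, the worst-case number of tests is $N^{\Theta(\log N)}$, with no complexity assumption.

## 1 Background and Motivation

Son, Pontelli, and Elkabani [1] define the answer sets of a program with aggregates by *unfolding*: each aggregate atom is replaced by its *solutions*, the partial interpretations that guarantee its truth. They give two equivalent definitions.

- The first produces a normal program, and agrees with the translation in [3]. It is enough to use a minimal solution set of each aggregate.
- The second takes a candidate answer set $M$ and produces a positive program. It uses only the solutions that are true in $M$, and only their positive parts.

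Either unfolding can be exponentially large. The implementation in [1] relies on the observation that minimal solution sets are usually small. It finds solutions by a generic search, which needs only a procedure for testing whether a given pair of sets is a solution. That paper closes by asking whether the second unfolding can lead to a faster implementation.

A small unfolding is useful only if it can be found quickly. The objective of this paper is to determine whether an aggregate can be unfolded in time polynomial in the size of the aggregate *and of the result*.

With weights in binary this is impossible unless P = NP, since recognizing a solution of SUM $\neq c$ is already coNP-complete [2]. That obstacle disappears when the weights are small, because dynamic programming then recognizes solutions in polynomial time. For small weights, the first unfolding can indeed be computed in output-polynomial time, by a method from [5, 6]. One might expect the same of the second, smaller, unfolding.

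We prove the following results about the second unfolding. The parameter $N$ measures input plus output, with weights counted in unary.

1. Under the Exponential Time Hypothesis (ETH), one atom SUM $\neq c$ requires time $N^{\Omega(\log N/\log\log N)}$ (Theorem 1).
2. Time $N^{O(\log^2N)}$ suffices for every aggregate given by an order-independent state table (Theorem 3). This follows from a combinatorial inequality whose exponent is optimal up to a constant factor (Theorem 2).
3. For deterministic algorithms that only test solutions, $N^{\Theta(\log N)}$ tests are necessary and sufficient in the worst case (Theorems 3 and 4).

Thus, under ETH, the problem lies strictly between the output-polynomial and the NP-hard enumeration problems. To our knowledge, neither a superpolynomial lower bound nor a quasi-polynomial upper bound was known for it.

Section 2 gives the definitions. Section 3 proves the lower bound on time. Section 4 presents the inequality, the algorithm, and the bounds on solution tests. Section 5 compares the results with the literature, Section 6 discusses their scope, and Section 7 concludes.

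## 2 Aggregate Solutions and Supports

Logarithms are in base 2, and algorithms are deterministic.

### 2.1 The Two Unfoldings

A ground aggregate atom $\ell$ has a finite set of atoms $\mathcal H(\ell)$. Its truth in an interpretation $M$ depends only on $M\cap\mathcal H(\ell)$.

**Definition 1 (Solution, [1]).** A *solution* of $\ell$ is a pair $\langle S_1,S_2\rangle$ of disjoint subsets of $\mathcal H(\ell)$ such that $\ell$ holds in every interpretation that contains $S_1$ and is disjoint from $S_2$. It is an *$M$-solution* if $S_1\subseteq M$ and $S_2\cap M=\emptyset$.

A solution is *minimal* if no atom can be dropped from either component. The minimal solutions form the minimal solution set of [1]. They are the prime implicants of $\ell$.

**Definition 2 (Support, Counterexample).** Let $V=M\cap\mathcal H(\ell)$. A *support* is the first component of an $M$-solution. A *counterexample* is a set $K\subseteq V$ with $K\not\models\ell$. We denote by $\mathcal B$ the family of inclusion-minimal supports, and by $\mathcal C$ the family of inclusion-maximal counterexamples.

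**Observation 1.** For $I\subseteq V$, the following are equivalent:

- (i) $I$ is a support;
- (ii) $\langle I,\mathcal H(\ell)\setminus M\rangle$ is a solution;
- (iii) $I$ is contained in no counterexample.

The first two are equivalent because the second component of an $M$-solution can be enlarged to $\mathcal H(\ell)\setminus M$. The third restates the second.

Let $q\notin\mathcal H(\ell)$. The unfolding of the rule $q\leftarrow\ell$ with respect to $M$ consists of the rules $q\leftarrow I$, one for each support $I$. A subset of these rules is logically equivalent to the whole if and only if it includes $q\leftarrow B$ for every $B\in\mathcal B$. Computing the second unfolding therefore amounts to listing $\mathcal B$.

Every $B\in\mathcal B$ is the first component of a minimal solution, obtained by dropping atoms from $\langle B,\mathcal H(\ell)\setminus M\rangle$. Hence $|\mathcal B|$ never exceeds the size of the minimal solution set.

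**Example 1.** Let $\ell$ be $\mathrm{SUM}(\{X\mid p(X)\})\neq5$, and let $M=\mathcal H(\ell)=\{p(1),p(2),p(3),p(4)\}$. The counterexamples are $\{p(1),p(4)\}$ and $\{p(2),p(3)\}$. The irredundant unfolding of $q\leftarrow\ell$ is

$$q\leftarrow p(1),p(2)\qquad q\leftarrow p(1),p(3)\qquad q\leftarrow p(2),p(4)\qquad q\leftarrow p(3),p(4).$$

The bodies are the minimal sets of numbers that cannot be completed to the sum 5. □

### 2.2 Aggregates with Few States

**Definition 3 (State Table).** A *state table* for $\ell$ is a deterministic finite automaton over the alphabet $\mathcal H(\ell)$ such that, for every $A\subseteq\mathcal H(\ell)$:

- the state $\sigma(A)$ reached by reading each atom of $A$ once does not depend on the order of reading;
- $A\models\ell$ if and only if $\sigma(A)$ is accepting.

The definition implies that

$$\sigma(A)=\sigma(A')\ \text{ and }\ E\cap(A\cup A')=\emptyset\quad\Longrightarrow\quad\sigma(A\cup E)=\sigma(A'\cup E).\tag{1}$$

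Throughout the paper,

$$n=|\mathcal H(\ell)|,\qquad W=\text{the number of states},\qquad L=|\mathcal B|,\qquad N=n+W+L.$$

For SUM with integer weights $w(a)$, we take as states all the integers between the least and the greatest possible sum. Thus $W=1+\sum_a|w(a)|$. For COUNT, MIN, and MAX, $n+1$ states suffice. For AVG, a state is a sum together with a count.

Whether a pair is a solution can be tested in time polynomial in $n+W$, by computing the reachable states atom by atom.

The next result is a special case of a theorem of de Colnet and Marquis [6], and uses the recursion of Coudert and Madre [5]. We include it for comparison.

**Proposition 1.** Given a state table for $\ell$, its $s$ minimal solutions can be listed in time polynomial in $n+W+s$.

**Proof.** Fix the truth values of the first $i$ atoms. The resulting aggregate on the other atoms depends only on $i$ and on the state reached, so there are at most $(n+1)W$ such residual aggregates.

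Each has at most $s$ minimal solutions. Indeed, take one of them, add the fixed literals, and shrink the result to a minimal solution of $\ell$. Only fixed literals can be dropped, so the original solution can be recovered.

We process the residual aggregates in order of decreasing $i$. Let $a$ be the next atom, and let $S^+$ and $S^-$ range over the minimal solutions for $a$ true and $a$ false. Every minimal solution is some $S^+$ with $a$ added, some $S^-$ with *not* $a$ added, or a consistent union of some $S^+$ and some $S^-$. These $O(s^2)$ candidates are all solutions, and we keep the minimal ones. □

## 3 A Lower Bound for Unfolding SUM

In this section, a *formula* is a CNF with at most three literals in each clause, in which each variable occurs in at most three clauses. By the sparsification lemma [16] and the reduction in [17], ETH implies that there is a $\delta>0$ such that satisfiability of formulas with $\nu$ variables cannot be decided in time $O(2^{\delta\nu})$.

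We encode a formula as an aggregate of size $2^{O(\sqrt{\nu\log\nu})}$. Satisfying assignments will be supports. The main task is to ensure that there are few other minimal supports.

### 3.1 The Construction

Let $\varphi$ have $\nu\ge2$ variables, and put

$$m=\lceil\sqrt{\nu\log\nu}\,\rceil,\qquad k=\lceil\nu/m\rceil,\qquad b=(2m)^4+1,\qquad R=b^{4k}.$$

Observe that $\log R=O(k\log m)=O(\sqrt{\nu\log\nu})$.

Add unused variables until there are $km$, and divide them into $k$ groups of $m$. The $2m$ literals over group $i$ form the *block* $V_i$, for $0\le i<k$. Let $\Lambda$ be the set of all literals.

Let $\Gamma$ consist of the clauses of $\varphi$, viewed as sets of literals, and of the clause $\{x,\neg x\}$ for every variable $x$. For $\gamma\in\Gamma$ and $I\subseteq\Lambda$, define

$$bl(\gamma)=\{i\mid\gamma\cap V_i\ne\emptyset\},\qquad heavy(I)=\{i\mid |I\cap V_i|>m\}.$$

**Weights.** Number the literals of each block from $1$ to $2m$. Literal $j$ of block $i$ has weight

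$$b^{4i}(1+jb+j^2b^2+j^3b^3).$$

For an integer $0\le\tau<R$, its *$i$-th field* consists of its base-$b$ digits in positions $4i,\dots,4i+3$. No carries occur when we add the weights of a set $K\subseteq\Lambda$. Hence $w(K)<R$, and the $i$-th field of $w(K)$ lists $|K\cap V_i|$ and the first three power sums of the numbers of the literals in $K\cap V_i$.

By Newton's identities, a set of at most three numbers is determined by its size and these power sums. Applying this to complements within $V_i$, we obtain, for every $\gamma\in\Gamma$:

$$w(K)\text{ and }w(\Lambda\setminus\gamma)\text{ have the same }i\text{-th field}\iff K\cap V_i=V_i\setminus\gamma.\tag{2}$$

**Targets.** Let $T_\gamma$ be the set of integers $0\le\tau<R$ such that:

- for $i\in bl(\gamma)$, the $i$-th field of $\tau$ is that of $w(\Lambda\setminus\gamma)$;
- for $i\notin bl(\gamma)$, the lowest digit of the $i$-th field of $\tau$ is $m$.

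Let $T=\bigcup_{\gamma\in\Gamma}T_\gamma$.

**The aggregate.** For each $\tau\in T$, introduce a *selector* $s_\tau$ of weight $2R-\tau$. The weights of the literals and the selectors are distinct positive integers, and we identify the object of weight $u$ with the atom $p(u)$. Let $\ell_\varphi$ be

$$\mathrm{SUM}(\{X\mid p(X)\})\ne2R$$

over these atoms, and let $M=\mathcal H(\ell_\varphi)$. We have $n\le2km+R$ and $W\le R+2R^2$.

A set with no selector weighs less than $R$, and a set with two selectors weighs more than $2R$. The counterexamples are therefore exactly the sets

$$K\cup\{s_\tau\}\quad\text{with }K\subseteq\Lambda\text{ and }w(K)=\tau\in T.\tag{3}$$

### 3.2 Properties of the Supports

**Lemma 1.** A set $I\subseteq\Lambda$ is a support if and only if it meets every $\gamma\in\Gamma$ such that $heavy(I)\subseteq bl(\gamma)$.

**Proof.** By (3) and Observation 1, $I$ fails to be a support exactly when there are $\gamma$ and $K$ with $I\subseteq K\subseteq\Lambda$ and $w(K)\in T_\gamma$. By (2), the last condition says that $K\cap V_i=V_i\setminus\gamma$ for $i\in bl(\gamma)$, and that $|K\cap V_i|=m$ for all other $i$. Such a superset of $I$ exists if and only if $I\cap\gamma=\emptyset$ and $heavy(I)\subseteq bl(\gamma)$. □

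Call a minimal support *local* if it contains a selector or has a heavy block.

**Lemma 2.** The formula $\varphi$ is satisfiable if and only if some minimal support is not local.

**Proof.** Let $I$ be the set of literals true in a satisfying assignment. It meets every member of $\Gamma$, so it is a support by Lemma 1. It has no heavy block, so a minimal support inside it is not local.

Conversely, let $I\subseteq\Lambda$ be a support with no heavy block. By Lemma 1, it meets every member of $\Gamma$. In particular, it contains a literal of every variable. Since it has at most $m$ literals in each block, it contains exactly one literal of every variable. It is thus an assignment that satisfies $\varphi$. □

**Lemma 3.** There are $2^{O(\sqrt{\nu\log\nu})}$ local minimal supports, and they can be listed in time $2^{O(\sqrt{\nu\log\nu})}$.

**Proof.** Let $I$ be a local minimal support. There are three cases.

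- *$I$ contains at least two selectors.* Two selectors already form a support, so $I$ is such a pair. This gives at most $R^2$ candidates.

- *$I$ contains exactly one selector $s_\tau$.* By (3), the set $I\cap\Lambda$ has no extension of weight $\tau$ within $\Lambda$. Different blocks contribute to different fields. Hence, for some $i$, no extension of $I\cap V_i$ within $V_i$ produces the $i$-th field of $\tau$. Then $\{s_\tau\}\cup(I\cap V_i)$ is a support, and it equals $I$ by minimality. This gives at most $Rk\,2^{2m}$ candidates.

- *$I\subseteq\Lambda$ and $heavy(I)\ne\emptyset$.* Choose $A\subseteq heavy(I)$ of size $\min(4,|heavy(I)|)$, and choose $i\in A$. Let $D$ be the union of the blocks indexed by $A$ and of the clauses that meet $V_i$. At most $3m$ clauses of $\varphi$ meet $V_i$, and each has at most two literals outside it. Thus $|D|\le8m+6m=14m$.

  We claim that $I\cap D$ is a support. Suppose that $heavy(I\cap D)\subseteq bl(\gamma)$. Then $A\subseteq bl(\gamma)$, so $|A|\le3$, and hence $A=heavy(I)$. By Lemma 1, $I$ meets $\gamma$. Since $i\in bl(\gamma)$, we have $\gamma\subseteq D$, so $I\cap D$ meets $\gamma$ too. The claim follows from Lemma 1.

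  By minimality, $I\subseteq D$. This gives at most $k^4\,2^{14m}$ candidates.

The candidates can be generated directly. Each can be checked for being a minimal support with at most $n+1$ solution tests. □

**Theorem 1.** Assume ETH. There is an $\varepsilon>0$ such that no algorithm lists the minimal supports of $\mathrm{SUM}(\{X\mid p(X)\})\ne c$ in time $O(N^{\varepsilon\log N/\log\log N})$. This holds even when the weights are distinct positive integers and $M=\mathcal H(\ell)$.

**Proof.** By Lemma 3, there is an integer constant $\kappa$ such that

$$N_0=2^{\kappa m}$$

bounds the sum of $n$, $W$, and the number of local minimal supports of $\ell_\varphi$. Since $\log^2N_0=O(\nu\log\nu)$ and $\log\log N_0=\Omega(\log\nu)$, we have

$$N_0^{\varepsilon\log N_0/\log\log N_0}=2^{O(\varepsilon\nu)},$$

where the implicit constant does not depend on $\varepsilon$.

Suppose an algorithm with the stated running time exists. Construct $\ell_\varphi$, and run the algorithm for the number of steps allowed to instances with $N\le N_0$.

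- If it does not halt, then $N>N_0$. Some minimal support is then not local, and $\varphi$ is satisfiable by Lemma 2.
- If it halts, inspect its output for a minimal support that is not local. By Lemma 2, this decides satisfiability.

The total time is $2^{O(\varepsilon\nu)+O(\sqrt{\nu\log\nu})}$. For small enough $\varepsilon$, this contradicts ETH. □

**Remark 1.** A much weaker assumption excludes output-polynomial time. By the same proof, an algorithm running in time $N^{O(1)}$ would decide satisfiability of these formulas in time $2^{O(\sqrt{\nu\log\nu})}$.

## 4 Computing the Unfolding

We now show that the quasi-polynomial form of Theorem 1 is inherent in the problem.

### 4.1 Counting the Counterexamples

For an arbitrary aggregate, $\mathcal C$ can be exponentially larger than $\mathcal B$. A small state table prevents this.

**Theorem 2.** For every aggregate atom with a state table, and every interpretation $M$,

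$$|\mathcal C|\le W\,(2nWL+1)^{\lfloor\log W\rfloor}.$$

**Proof.** Identify $V$ with $\{1,\dots,|V|\}$, and fix $K\in\mathcal C$. We cut $V$ into intervals, bound their number, and use them to describe $K$.

*Constructing the intervals.* Let $p_0=0$. Suppose we have chosen positions $p_1<\dots<p_{i-1}$ and minimal supports $B_1,\dots,B_{i-1}$, where $B_j\setminus K=\{a_j\}$ and $a_j\le p_j$.

For an interval $U=(p_{i-1},p]$ of $V$, call a set $Z$ *admissible* if

$$(B_1\cup\dots\cup B_{i-1})\cap U\subseteq Z\subseteq U\qquad\text{and}\qquad\sigma(Z)=\sigma(K\cap U).$$

The set $K\cap U$ is admissible, since none of $a_1,\dots,a_{i-1}$ lies in $U$. Call $U$ *ambiguous* if some admissible set is not contained in $K$. The empty interval is not ambiguous.

If no interval $(p_{i-1},p]$ is ambiguous, stop. Otherwise, let $U_i=(p_{i-1},p_i]$ be the shortest ambiguous one. Choose an admissible $Z_i\not\subseteq K$, and put

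$$X_i=Z_i\setminus K,\qquad Y_i=(K\cap U_i)\setminus Z_i.$$

Choose $a_i\in X_i$. Since $K$ is a maximal counterexample, $K\cup\{a_i\}$ is a support. Let $B_i$ be a minimal support inside it. No support lies inside $K$, so $B_i\setminus K=\{a_i\}$.

Suppose the construction stops after $r$ steps. The admissibility of $Z_j$ gives

$$B_i\cap Y_j=\emptyset\quad\text{for }i<j.\tag{4}$$

*Bounding $r$.* For $P\subseteq\{1,\dots,r\}$, let $X_P=\bigcup_{i\in P}X_i$ and $Y_P=\bigcup_{i\in P}Y_i$. We claim that the $2^r$ states $\sigma(K\setminus Y_P)$ are distinct.

Suppose that $\sigma(K\setminus Y_P)=\sigma(K\setminus Y_Q)$ with $P\ne Q$. Let $i$ be the least index on which $P$ and $Q$ differ, and assume by symmetry that $i\in P$. The set

$$E=Y_{P\cap Q}\cup X_{P\setminus Q}$$

is disjoint from both $K\setminus Y_P$ and $K\setminus Y_Q$. Adding it to both, we see from (1) that

$$K'=(K\setminus Y_{P\setminus Q})\cup X_{P\setminus Q}\qquad\text{and}\qquad K''=(K\setminus Y_{Q\setminus P})\cup X_{P\setminus Q}$$

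have the same state.

The set $K'$ is obtained from $K$ by replacing $K\cap U_j$ with $Z_j$ for each $j\in P\setminus Q$. By (1), each replacement preserves the state. Hence $\sigma(K'')=\sigma(K)$, and $K''$ is a counterexample.

However, $a_i\in X_i\subseteq K''$. Moreover, every index in $Q\setminus P$ exceeds $i$, so (4) gives $B_i\setminus\{a_i\}\subseteq K\setminus Y_{Q\setminus P}$. Thus the counterexample $K''$ contains the support $B_i$, a contradiction. The claim follows, and $r\le\lfloor\log W\rfloor$.

*Describing $K$.* If an interval $U=(p_{i-1},p]$ is not ambiguous, then $K\cap U$ is the union of its admissible sets. It is therefore determined by $U$, the sets $B_1,\dots,B_{i-1}$, and the state $\sigma(K\cap U)$. This applies to each interval $(p_{i-1},p_i-1]$ and to the final interval $(p_r,|V|]$.

Consequently, $K$ is determined by its state on the final interval and by the following data for each $i\le r$:

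- the position $p_i$;
- the state of $K\cap(p_{i-1},p_i-1]$;
- whether $p_i\in K$;
- the minimal support $B_i$.

There are at most $2nWL$ possibilities for each $i$. Hence

$$|\mathcal C|\le W\sum_{r=0}^{\lfloor\log W\rfloor}(2nWL)^r\le W(2nWL+1)^{\lfloor\log W\rfloor}.\qquad\Box$$

**Remark 2.** Independence of the order is essential. Arrange the atoms in consecutive pairs, and let $\ell$ be false exactly when one atom of each pair is present. This aggregate has an ordered decision diagram of constant width. For $M=\mathcal H(\ell)$, it has $n/2$ minimal supports and $2^{n/2}$ maximal counterexamples.

### 4.2 Listing the Minimal Supports

We use the joint generation scheme of [12, 13]. Given $\mathcal B'\subseteq\mathcal B$ and $\mathcal C'\subseteq\mathcal C$, a *gap* is a subset of $V$ that contains no member of $\mathcal B'$ and is contained in no member of $\mathcal C'$.

Finding a gap is the search version of the *monotone duality* problem. We need a bound whose exponent depends only on $|\mathcal B'|$, and we obtain it by the halving idea of Boros and Makino [15].

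**Lemma 4.** One can find a gap, or establish that there is none, in time $(n+|\mathcal B'|+|\mathcal C'|+2)^{O(\log(|\mathcal B'|+2))}$.

**Proof.** For $G\subseteq V$, let $live(G)$ consist of the members of $\mathcal B'$ disjoint from $G$. Let $F(G)$ be the set of atoms that belong to more than half of the members of $live(G)$. Run the following recursive search from $G=\emptyset$.

- If $live(G)=\emptyset$, check whether $V\setminus G$ is a gap.
- Otherwise, check whether $F(G)$ is a gap. Then recurse on every set $G'$ of the form $G\cup\{a\}$ or $G\cup(V\setminus(K\cup\{a\}))$, with $a\in V$ and $K\in\mathcal C'$, that satisfies $|live(G')|\le|live(G)|/2$.

The depth is $O(\log(|\mathcal B'|+2))$, and each call makes at most $n(|\mathcal C'|+1)$ further calls. This gives the time bound.

Suppose that a gap exists, and let $S$ be a minimal one. We show that a call with $G\cap S=\emptyset$ either finds a gap or makes another call with this property. If $live(G)=\emptyset$, then $V\setminus G$ contains $S$ and contains no member of $\mathcal B'$, so it is a gap. Otherwise, one of three cases holds.

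- $S=F(G)$. Then $S$ is found.
- There is an $a\in F(G)\setminus S$. Then the search recurses on $G\cup\{a\}$.
- There is an $a\in S\setminus F(G)$. By minimality, $S\setminus\{a\}\subseteq K$ for some $K\in\mathcal C'$. The set $G'=G\cup(V\setminus(K\cup\{a\}))$ is disjoint from $S$. Every member of $live(G')$ lies inside $K\cup\{a\}$ but not inside $K$, so it contains $a$. Since $a\notin F(G)$, the search recurses on $G'$. □

**Theorem 3.** Given a state table for $\ell$ and an interpretation $M$, the minimal supports can be listed in time $N^{O(\log^2N)}$. The algorithm uses the table only to test solutions, and it makes $N^{O(\log N)}$ tests.

**Proof.** Start with $\mathcal B'=\mathcal C'=\emptyset$. While there is a gap $S$, test whether $S$ is a support.

- If it is, remove atoms one at a time to reach a minimal support, and add the result to $\mathcal B'$.
- If it is not, add atoms one at a time to reach a maximal subset of $V$ that is not a support. By Observation 1, this set belongs to $\mathcal C$. Add it to $\mathcal C'$.

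In both cases the added set is new, because $S$ is a gap. Any member of $\mathcal B\setminus\mathcal B'$ is itself a gap, so $\mathcal B'=\mathcal B$ on termination.

There are at most $L+|\mathcal C|$ rounds, each with at most $n+1$ tests. Theorem 2 gives $|\mathcal C|=N^{O(\log N)}$. Since $|\mathcal B'|\le N$, each application of Lemma 4 takes time $N^{O(\log^2N)}$. □

The two bounds also apply to a decision problem.

**Corollary 1.** Consider the problem of deciding whether a given list of minimal supports of an atom SUM $\ne c$, with unary weights, contains all of them. It is solvable in quasi-polynomial time. Under ETH, it is neither in P nor coNP-hard.

**Proof.** Run the algorithm of Theorem 3 with $\mathcal B'$ initialized to the list. Reject if a new minimal support appears, or if $|\mathcal C'|$ exceeds the bound of Theorem 2 with the length of the list in place of $L$. Accept if no gap remains. This takes quasi-polynomial time, so coNP-hardness would contradict ETH.

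By Lemma 2, the list of local minimal supports of $\ell_\varphi$ is complete exactly when $\varphi$ is unsatisfiable. By Lemma 3, membership in P would therefore also contradict ETH. □

### 4.3 Generic Algorithms

Call an algorithm *generic* if it is given $\mathcal H(\ell)$ and $M$, and learns about $\ell$ only by asking whether pairs are solutions. This is the access used by the procedure `Find_Solution` of [1], and by the algorithm of Theorem 3.

**Theorem 4.** For every $k\ge1$, there is a multiset atom $\ell_k$ of the form SUM $\ne c$ such that, for $M=\mathcal H(\ell_k)$,

$$n=k2^k,\qquad W\le k2^{2k+1},\qquad L=k,\qquad|\mathcal C|=2^{k^2}.$$

Every generic algorithm that correctly lists the minimal supports of all aggregates with at most $2W$ states makes at least $2^{k^2}=N^{\Omega(\log N)}$ tests on $\ell_k$.

**Proof.** Take $k$ blocks of $2^k$ atoms. Give each atom of block $i$ the weight $2^k+2^i$, for $0\le i<k$. Let $t=k2^k+2^k-1$, and let $c$ be the total weight minus $t$. The counterexamples are the complements of the sets of weight $t$.

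Let $J$ have weight $t$, and put $j=|J|$. Then $j\le k$, and the terms $2^i$ contributed by $J$ add up to $(k-j)2^k+2^k-1$. This number has at least $k$ ones in binary. A sum of $j$ powers of two has at most $j$ ones, and fewer if two of the powers are equal. Hence $J$ contains exactly one atom of each block. Conversely, every such set has weight $t$.

There are thus $2^{k^2}$ counterexamples, all maximal. A set is contained in one of them exactly when it contains no whole block. The minimal supports are therefore the $k$ blocks.

For $K\in\mathcal C$, let $\ell_k^K$ be true on $K$ and agree with $\ell_k$ elsewhere. It has a table with $2W$ states, which records the sum and whether all the atoms read belong to $K$. The set $K$ is a support of $\ell_k^K$ but not of $\ell_k$, so the algorithm must distinguish the two aggregates.

A test $\langle S_1,S_2\rangle$ distinguishes them only if $K$ is the unique counterexample of $\ell_k$ that contains $S_1$ and avoids $S_2$. Each test in the run on $\ell_k$ therefore serves at most one $K$. □

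The same family shows that the exponent $\lfloor\log W\rfloor$ in Theorem 2 cannot be replaced by $o(\log W)$.

## 5 Related Work

### 5.1 Complexity of Aggregates

Son and Pontelli [2] prove that solution checking for the standard aggregates is coNP-complete, by a reduction from subset sum. Related results are surveyed in [4]. That reduction needs large weights. In Theorem 1, solution checking is polynomial, and the difficulty lies in knowing when all the minimal supports have been found.

### 5.2 Prime Implicants and Sufficient Reasons

When $M=\mathcal H(\ell)$, the minimal supports are the prime implicants that are true in $M$, also called *sufficient reasons*. The closest earlier work is that of de Colnet and Marquis [6]. They list all the prime implicants of a decision-DNNF circuit in output-polynomial time. They also show that listing sufficient reasons is at least as hard as listing minimal hypergraph transversals.

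Theorem 1 gives a superpolynomial bound under ETH for a single linear disequality, whose decision diagrams have width at most $W$ in every variable order.

### 5.3 Generation of Minimal Sets

Lawler, Lenstra, and Rinnooy Kan [7] exclude output-polynomial generation for general independence systems unless P = NP. The clocked simulation in Theorem 1 follows their argument. Dividing a formula into about $\sqrt\nu$ parts is a familiar route to quasi-polynomial lower bounds (see, e.g., [18]). The adversary in Theorem 4 is a variant of the border argument of [19]. What is specific to our reduction is the use of heavy blocks to keep the output small within one sum with small weights.

Inequalities that bound one of two dual families by the other are known for threshold functions [8], for monotone systems of linear inequalities [9], and for several nonlinear systems [11]. The one closest in form to Theorem 2 is due to Boros, Elbassioni, Gurvich, and Khachiyan [10]. It concerns the minimal sets with $\rho(I)\ge t$, where $\rho$ is an integer polymatroid function, and its exponent is logarithmic in $t$. Theorem 2 assumes neither monotonicity of the aggregate nor submodularity. It uses only property (1).

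## 6 Discussions

### 6.1 The Scope of the Lower Bound

The comparison $\ne$ is the source of the difficulty for SUM. Suppose that $M\models\ell$. For SUM $=c$, the only minimal support consists of the atoms of $V$ with nonzero weight. For SUM $\ge c$, a set is a support exactly when its positive weights, added to all the negative weights in $V$, reach $c$. This is a monotone threshold condition, whose minimal sets can be listed in output-polynomial time [7, 8]. The other inequalities are handled in the same way.

Theorem 1 concerns the construction of the unfolding. Given state tables, whether $M$ is an answer set can still be checked in polynomial time with the fixpoint operator of [2], which tests one support at a time. An implementation of the second definition should therefore test supports on demand. Under ETH, it cannot count on building the positive program efficiently, even when that program is small.

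### 6.2 The Remaining Gap

The bounds on solution tests match up to a constant factor in the exponent. The bounds on time do not: their exponents are $\log N/\log\log N$ and $\log^2N$.

Most of this difference comes from monotone duality. That problem has a quasi-polynomial algorithm [14], and we know of no polynomial one. If it is in P, then gaps can be found in polynomial time [12], and the algorithm of Theorem 3 runs in time $N^{O(\log N)}$. Raising the lower bound of Theorem 1 to $N^{\omega(\log N)}$ would thus prove, under the same hypothesis, that monotone duality is not in P.

## 7 Conclusions and Future Work

The two unfoldings of [1] define the same answer sets, but they differ in how efficiently they can be constructed. For aggregates given by state tables, the minimal solution set is computable in output-polynomial time. The unfolding with respect to an interpretation is computable in output-quasi-polynomial time and, under ETH, not in output-polynomial time, even for one SUM atom with unary weights. Generic algorithms need $N^{\Theta(\log N)}$ solution tests in the worst case.

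It remains open whether state tables allow time $N^{O(\log N)}$ without progress on monotone duality, and whether the factor $\log\log N$ can be removed from Theorem 1.

## References

1. T. C. Son, E. Pontelli, and I. Elkabani. An unfolding-based semantics for logic programming with aggregates. arXiv preprint, May 2006.
2. T. C. Son and E. Pontelli. A constructive semantic characterization of aggregates in answer set programming. *Theory and Practice of Logic Programming* 7, 2007. arXiv:cs/0601051.
3. N. Pelov, M. Denecker, and M. Bruynooghe. Translation of aggregate programs to normal logic programs. *Answer Set Programming Workshop*, 2003.
4. M. Alviano, W. Faber, and M. Gebser. Aggregate semantics for propositional answer set programs. *Theory and Practice of Logic Programming* 23, 2023. arXiv:2109.08662.
5. O. Coudert and J. C. Madre. Implicit and incremental computation of primes and essential primes of Boolean functions. *DAC*, 1992.
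6. A. de Colnet and P. Marquis. On the complexity of enumerating prime implicants from decision-DNNF circuits. *IJCAI*, 2022.
7. E. L. Lawler, J. K. Lenstra, and A. H. G. Rinnooy Kan. Generating all maximal independent sets: NP-hardness and polynomial-time algorithms. *SIAM Journal on Computing* 9, 1980.
8. U. N. Peled and B. Simeone. Polynomial-time algorithms for regular set-covering and threshold synthesis. *Discrete Applied Mathematics* 12, 1985.
9. E. Boros, K. Elbassioni, V. Gurvich, L. Khachiyan, and K. Makino. Dual-bounded generating problems: all minimal integer solutions for a monotone system of linear inequalities. *SIAM Journal on Computing* 31, 2002.
10. E. Boros, K. Elbassioni, V. Gurvich, and L. Khachiyan. An inequality for polymatroid functions and its applications. *Discrete Applied Mathematics* 131, 2003.
11. K. Elbassioni. Dual bounded generation: polynomial, second-order cone and positive semidefinite matrix inequalities. arXiv:2407.02201, 2024.
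12. J. C. Bioch and T. Ibaraki. Complexity of identification and dualization of positive Boolean functions. *Information and Computation* 123, 1995.
13. V. Gurvich and L. Khachiyan. On generating the irredundant conjunctive and disjunctive normal forms of monotone Boolean functions. *Discrete Applied Mathematics* 96–97, 1999.
14. M. L. Fredman and L. Khachiyan. On the complexity of dualization of monotone disjunctive normal forms. *Journal of Algorithms* 21, 1996.
15. E. Boros and K. Makino. A fast and simple parallel algorithm for the monotone duality problem. *ICALP*, 2009.
16. R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63, 2001.
17. C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics* 8, 1984.
18. S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. *CCC*, 2014.
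19. H. Mannila and H. Toivonen. Levelwise search and borders of theories in knowledge discovery. *Data Mining and Knowledge Discovery* 1, 1997.
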